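# Rational iterations that remember their starting point: general convergence and essential dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intermediate and modified Newton schemes iterate a map that depends on the starting point, so McMullen's theorem on generally convergent algorithms does not apply to them. We consider all stationary rational iterations in one complex variable whose map, starting point and read-out depend rationally on the data. We prove that such an iteration can solve an irreducible algebraic equation, for an open set of data of full measure, exactly when the equation has essential dimension at most one. In that case Newton's method, applied to an auxiliary polynomial from a suitable starting point, already solves it. Thus every algebraic function of one variable can be computed in this way, and the roots of the general polynomial of degree four or more cannot. Towers of these iterations solve exactly the equations of resolvent degree at most one.

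**Keywords:** Intermediate Newton scheme, general convergence, starting points, essential dimension, resolvent degree.

## 1 Introduction

Let $\Lambda$ be an irreducible complex algebraic variety, whose points are the data of a problem, and let $K=\mathbb C(\Lambda)$. Let $E\in K[v]$ be monic and irreducible, and put $L=K[v]/(E)$. Our aim is to solve

$$E_\lambda(v)=0 \tag{1}$$

by iteration, for almost all $\lambda\in\Lambda$.

For an equation written as $f(u)+g(u)=0$, Uko and Ramirez Sierra [18] studied the intermediate Newton scheme

$$u_{m+1}=u_m-[f'(u_m)+g'(u_0)]^{-1}[f(u_m)+g(u_m)], \tag{2}$$

and proved convergence when $u_0$ satisfies Kantorovich-type conditions. One would like formulas for the splitting and for $u_0$ that give convergence without any condition to check. We ask this question for every iteration of the form

$$u_0=a(\lambda),\qquad u_{m+1}=T_\lambda(u_m),\qquad v_m=\Phi_\lambda(u_m), \tag{3}$$

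where $a\in K$ and $T,\Phi\in K(z)$. We call (3) a *scheme*. It *solves* (1) if $v_m$ converges to a root of $E_\lambda$ for all $\lambda$ in an open set of full measure.

The iteration (2) is a scheme whenever $f,g\in K(z)$ and $u_0\in K$. A starting point, or any other frozen quantity, that is left arbitrary is treated as a further coordinate of $\Lambda$. A *Newton scheme* is a scheme in which $\Phi$ is a polynomial and $T=N_p:=z-p/p'$ for some $p\in K[z]$.

Smale [17] asked for rational iterations that converge for almost all polynomials from almost all starting points. McMullen [11] proved that there are none in degree four or more. Doyle and McMullen [3] proved that towers of such algorithms solve exactly the equations whose Galois groups have only cyclic groups and $A_5$ as composition factors. Both theorems require each map $T_\lambda$ to converge from almost every point. In (2) the map changes with $u_0$ and only one of its orbits is ever computed, so neither theorem applies. Other known approaches leave the class (3): they use complex conjugation [16], many starting points [9], or several variables (cf. [7,14] for negative results).

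Recall that $L/K$ has *essential dimension at most one* [1] if $L\cong K\otimes_{K_0}L_0$, where $\mathbb C\subset K_0\subset K$ has transcendence degree at most one and $L_0/K_0$ is finite. This means that a Tschirnhaus transformation reduces (1) to an equation with one parameter. We prove the following.

- Equation (1) is solved by some scheme if and only if it has essential dimension at most one. It is then solved by a Newton scheme (Theorems 1 and 2).
- No scheme solves the general polynomial of degree four or more, however many frozen parameters it uses (Theorem 3). This strengthens McMullen's theorem.
- Towers of schemes solve exactly the equations of resolvent degree at most one (Theorem 4). So the Galois obstruction of [3] disappears when starting points may be chosen. For the sextic, it is replaced by a conjecture of Hilbert.

The negative part combines McMullen's rigidity theorem with the notion of an active marked point (cf. [2,4]). For the positive part we cut the parameter curve along a graph. Near the graph we make Newton's method converge from almost every point. Away from the graph a root is single-valued, and we make the starting point approximate it. The main difficulty lies at finitely many points of the graph, where roots must collide.

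## 2 Preliminary results

In this section $p$ and $P$ are monic polynomials of degree $d$. A point is *attracted* to a root if its Newton iterates converge to that root. We freely use the monotone convergence of Newton's method for convex or concave real functions, on any line on which a constant multiple of the polynomial is real.

Call $p$ *good* if its roots are simple and every zero of $p''$ is attracted to a root. This condition is open and invariant under affine changes of $z$. Since $N_p'=pp''/p'^2$, the Newton map of a good polynomial is hyperbolic, and almost every point is attracted to a root.

The first lemma is related to the convergence regions of Iannazzo [10] and Guo [8] for $k$th roots. We need the strict inequality $\vartheta>\pi/2$.

**Lemma 1.** *There is $k_0\ge3$ such that, for $k\ge k_0$ and $j\in\{0,2\}$, the root $1$ of $w^j(w^k-1)$ attracts a sector $\{|w|\ge R,\ |\arg w|\le\vartheta/k\}$ with $\vartheta>\pi/2$.*

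*Proof.* Put $y=w^k$ and $x=1-1/y$. In the variable $y$ the iteration is

$$h_k(y)=y\Big(1-\frac{x}{k+jx}\Big)^k,$$

which tends to $h(y)=ye^{-x}$ as $k\to\infty$. We have $1-1/h(y)=\sum_{i\ge2}(i-1)x^i/i!$, and these coefficients sum to $1$. So under $h$ the point $1$ attracts the region $|x|<1$, which is the half-plane $\operatorname{Re}y>1/2$.

Next, $h(h(y))=e^{-2}y+e^{-2}+e^{-1}+O(1/y)$, and $e^{-2}+e^{-1}>1/2$. Hence $1$ attracts $\{\operatorname{Re}y\ge0,\ |y|\ge R_0\}$ for large $R_0$. By compactness, there is $\vartheta\in(\pi/2,\pi)$ such that $1$ attracts

$$A=\{R_0\le|y|\le3R_0,\ |\arg y|\le\vartheta\}$$

under $h$, and under $h_k$ for all large $k$.

For $|y|\ge R_0$, the function $\log(h_k(y)/y)$ is holomorphic in $1/y$, real on the real axis, and $C^1$-close to $1/y-1$ in that variable. So $1/3\le|h_k(y)/y|\le1/2$, and

$$\arg h_k(y)=\arg y-c\,|y|^{-1}\sin\arg y$$

with $0<c<2$. Every orbit starting in $\{|y|\ge R_0,\ |\arg y|\le\vartheta\}$ therefore meets $A$.

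Thus each point of the corresponding $w$-sector is attracted to a $k$th root of unity. The sector is connected and contains large positive numbers, so that root is $1$. ∎

**Lemma 2.** *Let $p=(z^2-\eta^2)Q$, where $\eta\ne0$ and $Q$ has no zero in $|z|<\rho$. Put $W(z)=(z-\eta)/(z+\eta)$. If $32d|\eta|/\rho\le\epsilon<1$, the disc $|W|\le1-\epsilon$ is forward invariant and is attracted to $\eta$. In particular, $z$ is attracted to $\eta$ or $-\eta$ if*

$$|\eta|\le|z|\qquad\text{and}\qquad|\cos\arg(z/\eta)|\ge64d|z|/\rho. \tag{4}$$

*Proof.* A direct calculation gives

$$W(N_p(z))=W(z)^2\Big(1+\frac{2\eta\,Q'/Q}{1+(z-\eta)Q'/Q}\Big).$$

On the disc we have $|z\pm\eta|\le2|\eta|/\epsilon\le\rho/(16d)$ and $|Q'/Q|\le2d/\rho$. Hence $|W(N_p(z))|\le(1-\epsilon)(1+\epsilon/7)|W(z)|$.

If $|\eta|\le|z|$ and $\cos\arg(z/\eta)>0$, then $1-|W|\ge|\eta|\cos\arg(z/\eta)/(2|z|)$. This and the symmetry $\eta\mapsto-\eta$ give the last assertion. ∎

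We shall use polynomials $P=z^2Q$ whose other $n=d-2$ roots are simple and nonzero. If $c$ is attracted to $0$, put $\kappa(c)=\lim2^mN_P^m(c)$. This Koenigs function is holomorphic in $(P,c)$. It vanishes only if the orbit of $c$ lands on $0$.

Let $\mathcal P$ be the set of such $P$ for which every zero $c$ of $P''$ is attracted either to a simple root, or to $0$ with $\kappa(c)\neq0$. For $P\in\mathcal P$, call $(P,\theta)$ *admissible* if $\operatorname{Re}(e^{-i\theta}\kappa(c))\ne0$ for all zeros of the second kind. These conditions are open.

If $(P,\theta)$ is admissible, then $(z^2-\eta^2)Q$ is good for $\eta=\epsilon e^{i\theta}$ and all small $\epsilon>0$, locally uniformly in $(P,\theta)$. Indeed, a fixed iterate of each zero of the second kind satisfies (4) strictly, and this persists under perturbation.

Let $\mathcal S\subset\mathcal P$ consist of those $P$ for which all zeros of $P''$ lie in the immediate basin of $0$. By monotone convergence along rays, $z^2(z^n-e^{i\phi})\in\mathcal S$ for all real $\phi$.

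**Lemma 3.** *The open set $\mathcal S$ is connected.*

*Proof.* Define $\mathcal S'$ like $\mathcal S$, but allow $\kappa(c)=0$. Then $\mathcal S$ is the complement in $\mathcal S'$ of the zero set of the holomorphic function $\prod_c\kappa(c)$. As $\mathcal S$ is nonempty, it suffices to show that $\mathcal S'$ is connected.

For $P\in\mathcal S'$, the map $N_P$ is hyperbolic of degree $n+1$, and its Julia set is connected [15]. We use the following theorem of Milnor [12, §9]. In the moduli space of rational maps with marked fixed points, a hyperbolic component with connected Julia sets is homeomorphic to a product of spaces of normalized Blaschke products. The homeomorphism records the conformal dynamics on the critical and postcritical Fatou components.

Here there are $n$ quadratic factors, one for each simple root. The factor for the immediate basin of $0$ consists of the products $z\prod_{i=1}^n\beta_i(z)$, where the $\beta_i$ are disc automorphisms fixing $1$. Each $\beta_i$ is determined by $b_i=\beta_i(0)$, and the multiplier at $0$ is $\prod b_i$. The set $\{b\in\mathbb D^n:\prod b_i=1/2\}$ is connected. So the maps in the component with multipliers $1/2,0,\dots,0$ form a connected set.

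Normalize such a map $F$ so that its repelling fixed point is $\infty$ and its attracting ones are $0,\zeta_1=1,\zeta_2,\dots,\zeta_n$. Then

$$\frac1{z-F(z)}=\frac2z+\sum_i\frac1{z-\zeta_i},$$

so $F$ is the Newton map of a member of $\mathcal S'$.

Finally, the component contains a map whose Blaschke products are $z^{n+1},z^2,\dots,z^2$. After exchanging $0$ and $\infty$, this map is a polynomial $F$ with $F(z)-z=zF'(z)/(n+1)$. Hence $F(z)=(1+1/n)z+cz^{n+1}$, which is unique up to conjugacy. Any two maps $N_P$ with $P\in\mathcal S'$ can therefore be marked so as to lie in the same component. Since the group of scalings is connected, so is $\mathcal S'$. ∎

The next lemma follows an orbit into a small cluster of roots. For a polynomial $q$ of degree $l\ge2$, let $\chi(w)=w+O(1)$ be the Koenigs coordinate of $N_q$ at infinity, so that $\chi\circ N_q=(1-1/l)\chi$.

**Lemma 4.** *Let $p_\nu\to P$, where $0$ is a root of $P$ of multiplicity $l\ge2$. Let $\tau_\nu\to0$, and suppose that the $l$ small roots of $p_\nu$, divided by $\tau_\nu$, tend to the roots of $q$. Let $z_\nu\to z_0$, where the $N_P$-orbit of $z_0$ tends to $0$ along the open ray $\arg z=\phi$. Suppose that $\phi-\arg\tau_\nu\to\alpha$.*

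*Then for every large $R$, along a subsequence, the $N_{p_\nu}$-orbit of $z_\nu$ contains a point $\tau_\nu w_\nu$ with*

$$w_\nu\to w,\qquad R\le|w|\le3R,\qquad\arg\chi(w)=\alpha.$$

*This remains true if an error $o(\tau_\nu)$ is made at one step.*

*Proof.* Write $z=\tau_\nu w$ and let $\delta$ be small. For $|w|\ge R$ and $|z|\le\delta$, summing over the roots gives

$$zp_\nu'(z)/p_\nu(z)=wq'(w)/q(w)+O(|z|+\epsilon_\nu/|w|),\qquad\epsilon_\nu\to0.$$

So each step multiplies $|w|$ by a factor between $1/3$ and $1-1/(2l)$. It multiplies $\chi(w)$ by $(1-1/l)(1+O(|z|+\epsilon_\nu/|w|))$.

After a fixed number of steps the orbit lies in $|z|\le\delta$, with $\arg\chi(w)=\alpha+o(1)$. Summing two geometric series, this argument changes by $O(\delta+\epsilon_\nu)$ before the orbit first reaches $|w|\le3R$. One error $o(\tau_\nu)$ contributes $o(1)$. Since $\delta$ is arbitrary, the lemma follows. ∎

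We now describe the families to be used where roots collide. From here on $d$ is even, $d\ge k_0+3$, and $J=10d$.

A *local model* consists of a disc $D=\{|s|\le r\}$, a holomorphic family of monic polynomials $p^0_s$, a holomorphic function $a_D$, finitely many radii called *walls*, and a closed set $G\subset D$ containing the walls. The walls divide $D$ into *corners*. On each corner one branch of the roots of $p^0_s$ is *distinguished*.

We require the following whenever $0<|s|\le r$ and the roots of $p$ are within $|s|^J$ of the corresponding roots of $p_s^0$. The roots of $p$ are simple, and:

- **(M1)** If $s\in G$, then $p$ is good.
- **(M2)** If $s\notin G$, every point within $|s|^J$ of the $N_p$-orbit of $a_D(s)$ is attracted to the root of $p$ that corresponds to the distinguished root.

To verify this for all small $r$, it is enough to consider sequences $s\to0$ and to pass to subsequences. Simplicity of the roots will be evident.

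For the first model, let $k$ divide $d$ and put

$$p_s^0=z^d+s^k(z-1),\qquad a_D=e^{i\pi/d},\qquad G=\{\operatorname{Re}s^k\ge0\}.$$

The walls are the $k$ radii $s^k>0$. The roots are $\psi(\tau)$ with $\tau^d=s^k$, where $\psi(\tau)=\tau+O(\tau^2)$ is the inverse of $z(1-z)^{-1/d}$. In each corner we distinguish the root with $0<\arg\tau<2\pi/d$. Along a wall the distinguished roots of the two sides are different, and one of them is the positive root.

**Lemma 5.** *For small $r$ these data form a local model, which we call a* vertex.

*Proof.* We apply Lemma 4 with $P=z^d$ and $q=w^d-1$.

Let $s\in G$, and choose $\tau$ with $|\arg\tau|\le\pi/(2d)$. A zero $c$ of $p''$ is $O(|s|^{J/(d-2)})$. Hence $p(c)=-s^k(1+o(1))$, $p'(c)=s^k(1+o(1))$ and $N_p(c)\to1$. By Lemma 4 the orbit reaches a point $\tau w_\nu$ whose limit $w$ satisfies $|\arg w|\le\pi/(2d)+O(1/R)$. By Lemma 1, $w$ is attracted to $1$ under $N_q$. The rescaled Newton maps converge to $N_q$, so $c$ is attracted to a root.

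If $s\notin G$, the distinguished $\tau$ satisfies $|\arg(a_D/\tau)|\le\pi/(2d)$, and the same argument applies to $a_D$. An error $|s|^J=o(\tau)$ at one step is harmless. Before the point $\tau w_\nu$ this follows from Lemma 4. After it, this follows because $1$ is an attracting fixed point of $N_q$. ∎

For the second model, let $P_s=z^2Q_s$ be a holomorphic family and put

$$\eta=e^{i(\theta+s)}s^{2d},\quad p^0_s=(z^2-\eta^2)Q_s,\quad a_D=\pm i\eta/s,\quad G=\{|\operatorname{Im}s|\le|s|^3\}. \tag{5}$$

The walls are the two real radii. The distinguished root is $\pm\eta$ in the upper half-disc and $\mp\eta$ in the lower one. Either sign may be chosen.

For $k=2$ or $k=d-3$, define $P^k_\tau$ by

$$(P^k_\tau)''=d(d-1)(z^k+\tau^k)(z-1)^{d-2-k},\qquad P^k_\tau(0)=(P^k_\tau)'(0)=0.$$

The polynomial $P_0^k$ has a root of multiplicity $k+2$ at $0$, and the orbit of $1$ decreases to $0$. Its other roots are simple, since another multiple root would have to attract the only free critical point, $1$.

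As $\tau\to0$, the polynomial $\tau^{-k-2}P^k_\tau(\tau w)$ tends to a nonzero multiple of

$$q(w)=w^2\big(w^k+\tfrac12(k+1)(k+2)\big).$$

So the small nonzero roots of $P^k_\tau$ are $\xi(\omega\tau)$ with $\omega^k=1$, where $\xi$ is holomorphic with a simple zero at $0$. The remaining nonzero roots are holomorphic functions of $\tau^k$.

**Lemma 6.** *For small $r$ the data (5) form a local model, which we call a* gate, *in each of the following cases.*

*(a) $P_s=P$ is a fixed member of $\mathcal P$, and $\theta$ is arbitrary.*

*(b) $P_s=P^k_\tau$ with $\tau=e^{i\gamma}s$, and $\theta$ avoids a finite set modulo $2\pi$. Here either $k=2$ and $\gamma=0$, or $k=d-3$ and $e^{ik\gamma}\in\{\pm1,\pm i\}$.*

*In both cases, for small real $s\ne0$, the pair $(P_s,\theta+s)$ is admissible, and $p_s^0$ stays good when $\eta$ is multiplied by any factor in $(0,1]$.*

*Moreover, for small $\tau\ne0$, we have $P_\tau^k\in\mathcal S$ if $\tau^k>0$, and $P^{d-3}_\tau\in\mathcal P$ if $\operatorname{Re}\tau^{d-3}\le0$.*

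*Proof.* After a translation of size $O(|s|^J)$, the polynomial $p$ has the form in Lemma 2. Its parameter $\eta$ differs from that in (5) by a relative error $O(|s|^{8d})$, and $\rho$ is at least a constant times $|s|$. Also $p=P_s+O(|s|^{4d})$ coefficientwise.

*Property (M2).* By symmetry, take $a_D=i\eta/s$ and $\operatorname{Im}s>|s|^3$. Then

$$W(a_D)=\frac{i-s}{i+s}+O(|s|^4),$$

so $|W(a_D)|\le1-|s|^3$. By Lemma 2 the whole orbit stays in this disc. Near the disc we have $|W'|\le8/|\eta|$. So its $|s|^J$-neighbourhood lies in $|W|\le1-|s|^4$, which is attracted to $\eta$ by Lemma 2.

*Property (M1) in case (a).* For $s\in G$ we have $\arg\eta=\theta+\operatorname{Re}s+O(|s|^2)$. Each zero $c$ of $p''$ is within $O(|s|^4)$ of a zero $c_0$ of $P''$. If $c_0$ is attracted to a simple root, so is $c$.

Otherwise, a fixed number of steps brings $c$ into a small disc about $0$, on which $\kappa(z)=z(1+O(z))$. As long as $|z|\ge|s|^2$ we have $zp'/p=zP'/P+O(|s|^4)$. So each step multiplies $\kappa(z)$ by $\frac12(1+O(|s|^4))$. After $O(\log(1/|s|))$ steps we reach a point with

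$$|z|\asymp|s|^2,\qquad\arg z=\arg\kappa(c_0)+O(|s|^2).$$

Whether or not $\cos(\arg\kappa(c_0)-\theta)$ vanishes, this gives $|\cos\arg(z/\eta)|\ge|s|/2$ for small $s$. Hence (4) holds.

*Property (M1) in case (b).* Work in the variable $w=z/\tau$. Exactly $k$ zeros of $p''$ tend, in this variable, to the zeros $w^k=-1$ of $q''$. Under $N_q$ these converge monotonically to $0$ along their rays.

The other zeros of $p''$ tend to $z=1$. We apply Lemma 4 to them with $\phi=0$, and there are two possibilities.

- If $e^{ik\alpha}=1$, then $\chi$ preserves the ray $\arg w=\alpha$ near infinity. So the limit point $w$ lies on this ray, and it converges monotonically to $0$ under $N_q$.
- If $\operatorname{Re}e^{ik\alpha}\le0$, then $k=d-3$. By Lemma 1 with $j=2$, the point $w$ is attracted to a simple root of $q$.

Thus each zero of $p''$ is either attracted to a simple root, or follows an $N_q$-orbit that tends to $0$ along one of finitely many rays. We exclude the values of $\theta$ for which $e^{i(\theta-\gamma)}$ is perpendicular to one of these rays. Since $\eta/\tau\to0$, a fixed further iterate then satisfies (4).

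*The remaining assertions.* The proofs of (M1) are unchanged if $|\eta|$ is decreased. Admissibility is clear in case (a). In case (b) it follows from the same argument with $\eta=0$, by continuity of $\kappa$ in the variable $w$. That argument also shows that $P^k_\tau\in\mathcal P$ for the stated values of $\tau$.

If $\tau^k>0$, the segment $[0,1]$ is attracted to $0$, by convexity or concavity. The segments from $0$ to the zeros of $q''$ are compact subsets of the basin of $0$ for $N_q$, and this persists for small $\tau$. So $P^k_\tau\in\mathcal S$. ∎

A polynomial is *numbered* if its roots are listed in order. A *route* is a finite chain of moves of two kinds:

- a continuous path of good numbered polynomials;
- a passage through a gate, from $p^0_{-r}$ to $p^0_r$ or back. The roots are continued holomorphically in $s$, and the first two roots must be $\pm\eta$, in either order.

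**Proposition 1.** *Take two polynomials of the form $z^d+\sigma(z-1)$ with $\sigma>0$. Number each in any way such that its positive root is one of its first two roots. Then they are joined by a route.*

*Proof.* Let an admissible pair $(P,\theta)$, with the nonzero roots of $P$ numbered, stand for the good polynomials $(z^2-\eta^2)Q$ with $\eta=\epsilon e^{i\theta}$ small and first two roots $\eta,-\eta$.

*Reaching an admissible pair over $\mathcal S$.* The polynomials $z^d+\sigma(z-1)$ with $\sigma>0$ are good, because the only zero of $p''$ is $0$, and it is attracted to the positive root. Rescale to $z^d+z-\beta$ and decrease $\beta$ to $0$, so that the positive root becomes $0$. Then rotate and rescale $z^d+z$ to $z^d-dz$, in such a way that the other of the first two roots becomes positive.

Now follow $z^d-dz+(d-1)\beta$ for $0\le\beta<1$. These polynomials are good, since $0$ is attracted to the smaller nonnegative root. As $\beta\to1$ the first two roots merge. After translating their midpoint to $0$, we approach

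$$P=(z+1)^d-d(z+1)+d-1$$

with $\eta$ real. The only zero of $P''$ is $-1$, and it converges monotonically to $0$. So $P\in\mathcal S$, and $(P,0)$ and $(P,\pi)$ are admissible.

*Following paths in $\mathcal P$.* For fixed $P\in\mathcal P$, only finitely many $\theta$ modulo $2\pi$ are inadmissible, and a gate of type (a) crosses each of them. A path in $\mathcal P$ can be divided into finitely many pieces, on each of which some fixed $\theta$ is admissible. So every path in $\mathcal P$ gives a route between any admissible pairs over its endpoints. We may therefore disregard $\theta$. Gates of type (b) also let us pass from $P^k_\tau$ to $P^k_{-\tau}$.

*Permuting the other roots.* Closed routes based at a point of $\mathcal S$ induce a group $H$ of permutations of the $n$ nonzero roots. By Lemma 3, $H$ is independent of the base point up to conjugacy, and it remains to prove that $H=S_n$.

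The loop $z^2(z^n-e^{i\phi})$, $0\le\phi\le2\pi$, gives an $n$-cycle. The gate with $k=2$ joins $P^2_\tau$ to $P^2_{-\tau}=P_\tau^2$ and gives a transposition.

Now let $k=d-3=n-1$, which is odd. Keep $|\tau|$ fixed and small, and move $\arg\tau$ as follows:

$$0\ \Rightarrow\ \pi\ \to\ \pi-\frac\pi{2k}\ \Rightarrow\ -\frac{\pi}{2k}\ \to\ -\frac\pi k\ \Rightarrow\ \pi-\frac\pi k.$$

Double arrows are gates of type (b). Single arrows are arcs on which $\operatorname{Re}\tau^k\le0$, so they lie in $\mathcal P$. The net effect is to multiply $\tau$ by $e^{\pi i(k-1)/k}$, which is a primitive $k$th root of unity. This route is closed and induces an $(n-1)$-cycle.

Hence $H$ is doubly transitive. Since it contains a transposition, $H=S_n$. ∎

## 3 Convergence results

We first treat equations with one parameter. We use the Bishop–Mergelyan theorem [6, Theorem 5]. It states that if $A$ is a compact subset of a Riemann surface with finitely many holes, then every function continuous on $A$ and holomorphic in its interior is a uniform limit of meromorphic functions without poles in $A$. We also use Runge's theorem [6, Theorem 4], which gives the same conclusion for any compact $A$ when the function is holomorphic near $A$.

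In both theorems one can match finitely many Taylor coefficients at interior points, by adding a small combination of fixed meromorphic functions.

**Theorem 1.** *Let $C$ be a compact connected Riemann surface, and let $E$ be monic and irreducible over $\mathbb C(C)$. There are polynomials $p,\Phi\in\mathbb C(C)[z]$ and a function $a\in\mathbb C(C)$ with the following property. For all $t$ in an open subset of $C$ of full measure, Newton's method for $p_t$, started at $a(t)$, converges quadratically to a simple root $u$, and $\Phi_t(u)$ is a root of $E_t$.*

*Proof.* Let $X\to C$ be the branched covering defined by $E$, and let $v\in\mathbb C(X)$ be its root. Write $e_x$ for the ramification index at $x\in X$.

*Step 1: a graph.* Triangulate $C$ so that all branch points are vertices, and double every edge. Every vertex now has even valence. Over each face choose a sheet of $X$. Each corner at a vertex $b$ then determines a point $x\in X$ over $b$. Let $n_x$ be the number of corners that determine $x$.

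Inside a corner that determines $x$ we may draw a small loop based at $b$, and choose any sheet over the new face. This adds one to $n_x$ and one to $n_{x'}$, for any prescribed $x'$ over $b$. All faces remain discs and all valences remain even.

We first use such loops to make every $n_x$ positive. We then choose a large even $M$ and make up the deficits $Me_x-n_x$ in pairs. This gives a graph $\Gamma$ with $n_x=Me_x$ for every $x$ over every vertex. Each vertex has valence $k=M\deg E$. Choose a common multiple $\mu$ of all the $e_x$ such that $d=k\mu\ge k_0+3$.

*Step 2: an auxiliary covering.* Place a vertex model on a small disc about each vertex, deforming $\Gamma$ so that its edges enter along the walls. Over this disc the roots $\psi(\tau)$, with $\tau^d=s^k$, form a covering of degree $d$. It consists of $k$ discs, each of degree $\mu$.

In the $j$th corner the distinguished root has $\tau=e^{-2\pi ij/d}s^{k/d}$. So the $k$ corners have their distinguished roots on the $k$ different discs. Map each of these discs to $X$, over $C$, so that its distinguished root goes to the sheet chosen for that face. This is possible because $e_x$ divides $\mu$. Each sheet of $X$ near $x$ then receives $n_x\mu/e_x=M\mu$ roots, a number that does not depend on $x$.

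Along each edge we can therefore choose a bijection between the roots at its two ends that is compatible with the maps to $X$. We choose it to match the distinguished roots of the left face, and also those of the right face. These bijections define a covering of a neighbourhood of $\Gamma$. Extend it over the rest of each face, with at most one branch point in each face.

We obtain a compact Riemann surface $Y$, possibly disconnected, of degree $d$ over $C$. The map to $X$ extends to $Y$, because $X$ is trivial over each face. The distinguished roots close up around each face $F$, so they extend to a holomorphic section $y_F:F\to Y$.

*Step 3: the polynomial.* Along each edge, number the sheets of $Y$ so that the sections of the two adjacent faces come first. Proposition 1 gives a route between the numbered polynomials at the two ends. Lay this route out along the edge. Place each gate on a small disc that has the edge as its real diameter. Choose the sign in (5) so that its distinguished roots are the sections $y_F$ of the two faces.

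Let $A$ be the union of $\Gamma$ and all the model discs, which we take to be disjoint. The roots of the polynomials just placed define a function $\zeta^0$ on the preimage of $A$ in $Y$. It is continuous, and holomorphic in the interior.

Approximate $\zeta^0$ by a meromorphic function $\zeta$ on $Y$ that agrees with it to high order over the centres of the discs. By the maximum principle we can arrange that $|\zeta-\zeta^0|\le|s|^J$ over every disc. Put

$$p_t(z)=\prod_{y\mapsto t}(z-\zeta(y))\in\mathbb C(C)[z].$$

Let $U$ be the open set of $t$ for which $p_t$ is defined and good. If the approximation is close enough, $U$ contains the part of $\Gamma$ outside the discs. By (M1) it contains each set $G$, except for the centre of its disc. In particular, $p_t$ has simple roots for all but finitely many $t$.

Let $\Phi_t$ be the Lagrange polynomial with $\Phi_t(\zeta(y))=v(y)$ for all $y$ over $t$, where $v$ is pulled back to $Y$. Its coefficients lie in $\mathbb C(C)$, and it sends roots of $p_t$ to roots of $E_t$.

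*Step 4: the starting point.* Let $\Omega_1$ be the union of the open model discs. Let $\Omega_2$ be the complement of $\Gamma$, of the sets $G$, and of the discs $|s|\le r/2$. The open set $\Omega=\Omega_1\cup\Omega_2$ is not all of $C$, and it contains the compact set $V=C\setminus U$. Write $V=V_1\cup V_2$ with $V_i\subset\Omega_i$ compact.

Define meromorphic functions

$$\alpha_1^{(m)}(t)=N_{p_t}^m(a_D(t))\ \text{ on }\Omega_1,\qquad\alpha_2(t)=\zeta(y_F(t))\ \text{ on }\Omega_2.$$

By (M2), $\alpha_1^{(m)}\to\alpha_2$ locally uniformly on $\Omega_1\cap\Omega_2$.

Let $Z\subset V$ be the finite set where $p_t$ is undefined or has a multiple root. It meets $\Omega_1$ only in the centres of the discs. There is a function $\delta(t)=\epsilon\operatorname{dist}(t,Z)^{J'}$, with $\epsilon>0$, such that the following points are attracted to a root of $p_t$:

- every point within $\delta(t)$ of $\alpha_1^{(m)}(t)$, for $t\in V_1\setminus Z$ and any $m$;
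- every point within $\delta(t)$ of $\alpha_2(t)$, for $t\in V_2\setminus Z$.

The first statement is (M2). For the second, a simple root attracts the disc about it of radius $1/(4d)$ times its distance to the other roots. That distance is bounded below by a constant times a power of $\operatorname{dist}(t,Z)$.

Consider the map $(h_1,h_2)\mapsto h_2-h_1$, where $h_i$ is holomorphic on $\Omega_i$ and vanishes to order $J'$ on $Z\cap\Omega_i$. It maps onto the holomorphic functions on $\Omega_1\cap\Omega_2$, since every line bundle on an open Riemann surface has vanishing $H^1$. By the open mapping theorem, for large $m$ we can solve

$$\alpha_1^{(m)}+h_1=\alpha_2+h_2\quad\text{on }\Omega_1\cap\Omega_2,\qquad|h_i|\le\delta/3\ \text{ on }V_i.$$

The two sides define one meromorphic function $\alpha$ on $\Omega$, with no pole in $V\setminus Z$. Subtract an element of $\mathbb C(C)$ with the same principal parts on $V$, and apply Runge's theorem with interpolation on $Z$. This gives $a_0\in\mathbb C(C)$ with $|a_0-\alpha|\le\delta/3$ on $V\setminus Z$.

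Choose also a nonzero $\varphi\in\mathbb C(C)$ with $|\varphi|\le\delta/3$ on $V$. For every $|c|\le1$, the starting point $a_0+c\varphi$ is attracted to a root for all $t\in V\setminus Z$.

For all but finitely many $t\in U$, this starting point is attracted to a root for almost every $c$, because $p_t$ is good. By Fubini's theorem, some $c$ works for almost every $t\in U$. Put $a=a_0+c\varphi$. Convergence to a simple root is quadratic and is an open condition on $t$. ∎

For the converse we use McMullen's rigidity theorem [11, Theorem 2.2]. Consider an algebraic family of rational maps of degree at least two over an irreducible quasi-projective variety. If the periods of its attracting cycles are bounded, then either all its members are conjugate, or all are flexible Lattès maps.

**Theorem 2.** *For a monic irreducible $E\in K[v]$, the following are equivalent.*

*(i) Some scheme solves (1).*

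*(ii) Some Newton scheme solves (1).*

*(iii) The extension $L/K$ has essential dimension at most one.*

*Proof.* All three statements hold if $\deg E=1$, so assume $\deg E\ge2$. Clearly (ii) implies (i).

Suppose that (iii) holds. Then $K_0=\mathbb C(C)$ for a curve $C$. Apply Theorem 1 to the minimal polynomial of a primitive element of $L_0$. Pull the scheme back along the dominant map $\Lambda\dashrightarrow C$, and compose $\Phi$ with the polynomial over $K$ that expresses a root of $E$ in terms of this element. This proves (ii).

Suppose now that (i) holds, and let $\mathcal U$ be the set of successful data. We use only that $\mathcal U$ is dense and is not contained in a countable union of proper subvarieties. We may replace $\Lambda$ by Zariski open subsets. So we assume that $\Lambda$ is smooth and affine, that all the data are regular and of constant degree, and that $E_\lambda$ has simple roots.

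No element of $K$ is a root of $E_\lambda$ on a Zariski dense set. Hence $\Phi$ is nonconstant, and the orbit of $a$ under $T$ in $\mathbb P^1(K)$ is infinite.

Let $B=\deg\Phi$. For $\lambda\in\mathcal U$, the cluster set of $(u_m)$ lies in a fibre of $\Phi_\lambda$. Being finite, it is a cycle, of period at most $B$. Since $\mathcal U$ is dense, there is $\zeta\in\mathbb P^1(\overline K)$ with

$$T^{B!}(\zeta)=\zeta,\qquad E(\Phi(\zeta))=0.$$

Conjugate by a Möbius transformation over $K$ so that $a,T(a),T^2(a)$ are $0,1,\infty$. Let $K_0$ be the algebraic closure in $K$ of the field generated over $\mathbb C$ by the ratios of the coefficients of $T$. We claim that $K_0$ has transcendence degree at most one.

The claim implies (iii). Indeed, $T^{B!}$ is not the identity, so $\zeta$ is defined over a finite Galois extension $M_0$ of $K_0$. As $K\cap M_0=K_0$, the extensions $KM_0/K$ and $M_0/K_0$ have the same Galois group. So the intermediate field $K(\Phi(\zeta))\cong L$ has the form $K\otimes_{K_0}L_0$.

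If $\deg T=1$, the claim holds because $T(0)=1$ and $T(1)=\infty$. Let $\deg T\ge2$, and suppose that the claim is false. After shrinking $\Lambda$, we may assume that

$$\text{every fibre of }\lambda\mapsto T_\lambda\text{ has codimension at least two.} \tag{6}$$

We may also assume that no $T_\lambda$ is a flexible Lattès map. These maps form a constructible set of parameters, so otherwise we could assume that every $T_\lambda$ is one. All cycles would then be repelling, and an orbit could converge to a cycle only by landing on it. This would confine $\mathcal U$ to countably many proper subvarieties.

Call $\lambda$ *active* if the functions $\lambda'\mapsto T_{\lambda'}^m(a(\lambda'))$ do not form a normal family near $\lambda$. We make two observations.

First, active parameters exist. Otherwise a subsequence of these functions converges to a holomorphic map $\phi:\Lambda\to\mathbb P^1$. Then $\Phi_\lambda(\phi(\lambda))$ is a root of $E_\lambda$ on $\mathcal U$, and hence everywhere. But the roots of $E$ form a connected covering of degree at least two, which has no continuous section.

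Second, at an active parameter $T_\lambda$ has no attracting cycle of period greater than $B$. Otherwise a small disc would lie in the basin of that cycle for all nearby parameters. By Montel's theorem the orbit of $a$ would enter this disc for a nonempty open set of parameters, and that set would miss $\mathcal U$.

Take an active parameter, and a repelling cycle at it of period $N>\max(B,2)$. By Montel's theorem there are a nearby $\lambda_1$ and an integer $m$ such that $T^m_{\lambda_1}(a(\lambda_1))$ lies on the continuation of this cycle. Let $H$ be an irreducible component through $\lambda_1$ of the hypersurface

$$T^{m+N}_\lambda(a(\lambda))=T^m_\lambda(a(\lambda)).$$

Remove from $H$ the proper closed subset where the period is less than $N$.

The multiplier of the cycle is a regular function on $H$. If it were nonconstant, it would take all but finitely many values. Then at some point of $H$ the orbit of $a$ would land on an attracting cycle of period $N>B$, and the scheme would fail on an open subset of $\Lambda$. So the multiplier is constant, and the cycle is repelling throughout $H$.

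It follows that every point of $H$ is active. Indeed, at a non-active point of $H$, equicontinuity would keep the orbit of $a$ close to the repelling cycle forever, for all nearby parameters in $\Lambda$. The orbit would then land on the cycle identically, whereas it is infinite over $K$.

By the second observation, the attracting cycles of the family over $H$ have period at most $B$. By McMullen's theorem, all its members are conjugate to one map $F$. The conjugacy sends $0,1,\infty$ into the finite set $\{z:F^{m+N}(z)=F^m(z)\}$. So $T_\lambda$ takes only finitely many values on $H$, and is therefore constant on $H$. This contradicts (6). ∎

**Theorem 3.** *Let the data consist of a monic polynomial of degree $\ell\ge4$ together with any finite number of free complex parameters. No scheme finds a root of the polynomial on an open set of data of full measure, or on a dense open set. In particular, no rational choice of $f$, $g$ and $u_0$ in (2) does so.*

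*Proof.* The splitting field is the function field of a faithful linear representation of $S_\ell$, namely the permutation representation plus trivial summands. By Buhler and Reichstein [1], the essential dimension of $L/K$ equals that of the group $S_\ell$, which is at least $\lfloor\ell/2\rfloor\ge2$. The proof that (i) implies (iii) in Theorem 2 applies under either notion of success. ∎

A *tower of schemes* for (1) is a chain of finite extensions $K=K^{(0)}\subset\dots\subset K^{(h)}$ such that $E$ has a root in $K^{(h)}$. Each $K^{(i+1)}$ must be generated by a root of an irreducible equation that is solved by a scheme over $K^{(i)}$. Thus each stage may use the original data and the limits of the earlier stages.

The extension $L/K$ has *resolvent degree at most one* [5] if $L$ embeds over $K$ in the top of a finite chain of extensions, each of essential dimension at most one. Hamilton showed that the general sextic has resolvent degree at most two. Hilbert's sextic conjecture asserts that it is exactly two (cf. [5,13]).

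**Theorem 4.** *Equation (1) is solved by a tower of schemes if and only if $L/K$ has resolvent degree at most one. In that case it is solved by a tower of Newton schemes. In particular, Hilbert's sextic conjecture is true if and only if no tower of schemes solves the general sextic.*

*Proof.* Apply Theorem 2 to each extension in the chain. ∎

**Remark 1.** The equation $v^\ell+tv+1=0$ has Galois group $S_\ell$ over $\mathbb C(t)$. For $\ell\ge6$ it is not solved by any tower in the sense of Doyle and McMullen [3]. By Theorem 1 it is solved by a single Newton scheme. So the freedom to choose the starting point strictly enlarges the class of solvable equations.

**Remark 2.** The comparison of (2) with Newton's method in [18, Remark 2] concerns speed. Theorem 2 compares the equations that they can solve for almost all data. Once an auxiliary polynomial and a starting formula are allowed, no intermediate scheme, and no other scheme (3), solves an equation that Newton's method cannot.

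**Remark 3.** Theorem 1 is an existence theorem in exact complex arithmetic. The polynomial $p$ has larger degree than $E$, and the proof gives no bound on the degrees of the coefficient functions or on the number of iterations. We do not know whether the read-out $\Phi$ can always be taken to be the identity, for a suitable rational map $T$. The negative results hold for every $\Phi$. Theorem 4 does not decide Hilbert's conjecture.
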